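# How Fast May Anonymous Delays Escape to Infinity? An Exact Criterion for Stochastic Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic submodular bandits with delayed composite anonymous feedback when the delay distributions need not be tight. Suppose the delay is independent of the actions and that, in expectation, at least $\phi(t)$ rounds' worth of reward has been paid by round $t$. We prove that sublinear regret is achievable on all ground sets if and only if
$$\sum_{t\ge1}\frac{1}{t\,\log^3(2t/\phi(t))}=\infty .$$
One polynomial-time algorithm, which is told nothing about the delay, succeeds whenever the series diverges. For ordinary multi-armed bandits, its rate in the horizon is minimax optimal for every nondecreasing $\phi$ with $\phi(t)\le t/2$. In particular, such bandits tolerate delays as long as $t\exp((\log t)^\beta)$ exactly when $\beta\le1/3$. When the delay may depend on the action, the criterion for exact regret becomes $\limsup\phi(t)/t=1$.

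**Impact Statement.** A decision maker who sees only total revenue can learn which actions are good even if the share of earnings received so far tends to zero. This work determines how quickly that share may vanish, and shows that the conclusion fails if actions can influence the timing of payments.

## I. Introduction

In a stochastic submodular bandit, an agent repeatedly selects at most $k$ of $n$ base arms and earns a random reward whose mean is a monotone submodular function. Under *composite anonymous* feedback, each reward is paid in installments. The agent sees only the total paid in each round, and cannot tell which actions produced it.

Pedramfar and Aggarwal [1] introduced a version of this problem in which the delay distribution changes with time. To keep the delays from drifting off to infinity, they assume that the distributions form a tight family. They prove a $(1-1/e)$-regret bound of $\tilde O(T^{2/3}+T^{1/3}\nu)$, where $\nu$ is the mean of a distribution dominating that family. The form of the bound is the same whether or not the delay depends on the action.

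We ask where the boundary of learnability lies: *how fast may the delays escape before learning becomes impossible?*

One might expect the answer to be $o(t)$. If the reward of round $t$ can be held back for $t$ rounds, then half of all earnings can be outstanding at any moment, and the environment can distort every running average by a constant factor. The bounds for anonymous feedback in [1]–[6] are all trivial at this point, and we know of no earlier sublinear bound there. We show that learning remains possible well beyond it, provided the delay does not depend on the action.

Our contributions are the following.

**1.** We replace tightness by a necessary and sufficient condition, the divergence of the series in the abstract (Theorem 3). If the series diverges, the greedy ratio is attainable in polynomial time. If it converges, no positive approximation ratio is attainable on large ground sets.

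**2.** We give an algorithm that needs no information about the delay and has $(1-1/e)$-regret $O(T/\sqrt{I_\phi(T)})$ for fixed $n$ and $k$, where $I_\phi(T)$ is the partial sum of the series (Theorem 1).

**3.** We prove a matching lower bound for multi-armed bandits whenever $\phi(t)\le t/2$ (Theorem 2). At the critical delay $t\exp((\log t)^{1/3})$, the minimax regret is $\Theta(T\sqrt{n/\log\log T})$.

**4.** We find the corresponding criterion for conditionally independent delay (Theorem 4). It separates the two stochastic models of [1].

The exponent 3 has a short heuristic explanation. Put $\ell=\log(2t/\phi(t))$. After a long run of one action, the logarithm of the total payment reveals the logarithm of that action's mean, up to an offset in a window of width $\ell$. If the action was chosen at random, the offset acts like noise, so one reading carries information of order $\ell^{-2}$. A fresh reading requires $\log t$ to advance by about $\ell$. The total information is therefore $\int \ell^{-3}\,d\log t$.

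The main difficulty is that the agent does not know $\ell$. It must pace its switches by the payments it sees, so it leaves better actions sooner, which biases the comparison. We choose the switching rate and the score so that this bias cancels only about half of the signal, however irregular the delay is. Appendix A discusses earlier work and the origin of the tools we use.

## II. Problem Statement

The ground set $\Omega$ has $n\ge2$ elements, $1\le k\le n$, and the horizon $T$ is known. In round $t$ the agent plays $S_t\subseteq\Omega$ with $|S_t|\le k$. It earns $F_t\in[0,1]$ with conditional mean $f(S_t)$, where $f:2^\Omega\to[0,1]$ is monotone and submodular. This reward is spread according to a distribution $\Delta_t$ on the non-negative integers, and the agent observes
$$X_t=\sum_{s\le t}F_s\,\Delta_s(t-s).$$

With $f^*=\max_{|S|\le k}f(S)$, the $\alpha$-regret is
$$\mathcal R_\alpha=\sum_{t\le T}\big(\alpha f^*-f(S_t)\big).$$
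Our upper bound is for $\alpha_k=1-(1-1/k)^k>1-1/e$. An ordinary $n$-armed bandit is the case $k=1$, where $\alpha_k=1$. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

### A. Arrival Envelopes

Let $w_s(t)=\Delta_s(\{0,\dots,t-s\})$ be the fraction of the reward of round $s$ that is paid by round $t$. Put
$$W(t)=\sum_{s\le t}w_s(t),\qquad Y_t=\sum_{s\le t}X_s=\sum_{s\le t}F_s\,w_s(t).$$
The agent knows $Y_t$ but does not observe $W(t)$.

**Definition 1.** An *envelope* is a nondecreasing function $\phi$ on the positive integers with $0\le\phi(t)\le t$. We write
$$I_\phi(T)=\sum_{t=1}^{T}\frac{1}{t\log^3(2t/\phi(t))},$$
where terms with $\phi(t)=0$ are zero.

### B. Stochastic Independent Delay

Here $(\Delta_t)$ is a pairwise independent sequence, drawn independently of the rewards and of the agent's randomness. Every deterministic sequence is an example. The delay *has envelope* $\phi$ if $\mathbb E\,W(t)\ge\phi(t)$ for all $t$. It *meets the deadlines of* $\phi$ if, in addition, $w_s(t)=1$ whenever $s\le\phi(t)$.

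**Example 1.** A tight family with upper tail bound $\tau$, in the sense of [1], has envelope $\phi(t)=\sum_{j<t}\tau(\{x\le j\})$. In that case $\phi(t)/t\to1$.

**Example 2.** If $\Delta_t$ is supported on $\{0,\dots,d_t\}$ with $d_t$ nondecreasing, the delay meets the deadlines of $\phi(t)=|\{s\ge1:s+d_s\le t\}|$, and conversely. For $d_t=t$ this gives $\phi(t)=\lfloor t/2\rfloor$.

### C. Stochastic Conditionally Independent Delay

Here $\Delta_t=\Delta_{t,S_t}$, where $(\Delta_{t,S})_{t\ge1}$ is pairwise independent for each $S$. The delay has envelope $\phi$ if, for all $t$,
$$\sum_{s\le t}\min_S\mathbb E\,\Delta_{s,S}(\{0,\dots,t-s\})\ge\phi(t).$$

## III. Regret Analysis with Escaping Delay

This section concerns independent delay. The basic routine compares two sets. It uses the function
$$H_t(y)=\frac1{\log(300t/y)}\quad(0<y\le2t),\qquad H_t(0)=0,$$
which is increasing in $y$ and less than $1/5$.

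> **Algorithm 1:** $\mathrm{Duel}(A,B,b)$, with budget $b\ge1$, called after round $t_0\ge1$.
>
> Set $\sigma_{t_0+1}=1$. For $t=t_0+1,t_0+2,\dots$:
>
> 1. Play $A$ with probability $\frac14(1+\frac{\sigma_t}{100})$, play $B$ with probability $\frac14(1-\frac{\sigma_t}{100})$, and otherwise play a uniformly random singleton.
> 2. Observe $X_t$ and compute
> $$\hat h_t=H_t(t_0+Y_t),\qquad J_t=\sum_{s=t_0+1}^t\frac{\hat h_s^3}{s},\qquad Z_t=\sum_{s=t_0+1}^t\frac{\sigma_s\hat h_s^2}{s}.$$
> 3. If $J_t\ge b$, return $A$ when $Z_t\ge0$ and $B$ when $Z_t<0$.
> 4. With probability $\hat h_t/(100t)$ set $\sigma_{t+1}=-\sigma_t$. Otherwise set $\sigma_{t+1}=\sigma_t$.

The full algorithm runs the greedy method repeatedly, with increasing accuracy.

> **Algorithm 2:** Greedy by duels.
>
> Play any singleton in round 1. For stage $r=0,1,2,\dots$, start from $S=\emptyset$ and repeat the following $k$ times. The resulting $S$ is the output of the stage.
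>
> 1. Run a knockout tournament on $\Omega\setminus S$. At level $j=0,1,\dots$, pair up the survivors, with one bye if their number is odd. Decide each pair $a,a'$ by $\mathrm{Duel}(S\cup\{a\},S\cup\{a'\},4^r(3/2)^j)$.
> 2. Add the winner to $S$.
>
> If stage $r$ is about to use a round $t>2^{-r}T$, stop exploring. From then on play the output of the last completed stage, or any singleton if there is none.

**Theorem 1 (Upper Bound).** *If the delay has envelope $\phi$, then Algorithm 2 satisfies*
$$\mathbb E(\mathcal R_{\alpha_k})\le C\,k^{3/2}\,T\sqrt{\frac{n}{I_{\phi/n}(T)}}.$$

*Proof outline.* Appendix B shows that a duel with budget $b$ loses $O(b^{-1/2})$ in expectation and uses up about $b$ units of the series. Stage $r$ therefore uses $O(nk4^r)$ units and has error $O(k2^{-r})$. Appendix C completes the proof. ∎

Replacing $\phi$ by $\phi/n$ changes little. Comparing the sums term by term gives
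$$I_{\phi/n}(T)\ge \frac{I_\phi(T)}{\log_2^3(2n)}.\tag{1}$$
It also gives $I_{\phi/n}(T)\sim I_\phi(T)$ when $\phi(t)=o(t)$ and $I_\phi(\infty)=\infty$.

**Theorem 2 (Lower Bound).** *Let $k=1$ and $\phi(t)\le t/2$ for all $t$. For every $T$ and every algorithm, even one that knows $\phi$, there is an instance with deterministic rewards and a deterministic delay of envelope $\phi$ on which*
$$\mathbb E(\mathcal R_1)\ge c\,T\min\Big\{1,\sqrt{n/I_\phi(T)}\Big\}.$$
*If the agent must pull an arm in every round, the delay can be chosen to meet the deadlines of $\phi$.*

*Proof outline.* The environment pays only at a sparse set of checkpoints and scales each new payment by a random factor. A packing argument compares the information leaked at the checkpoints with $I_\phi(T)$. The full proof is in Appendix D. ∎

The condition in the last sentence is needed. An agent with known deadlines and a zero-reward action could idle until all its rewards have arrived.

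By (1), the two bounds differ by a factor $O(\log^{3/2}n)$. When $\phi(t)=o(t)$ and the series diverges, they agree up to an absolute constant for all large $T$.

**Theorem 3 (Criterion for Learnability).** *Let $\phi$ be any envelope.*

*(a) If $I_\phi(\infty)=\infty$, then for all $n$ and $k$, Algorithm 2 has $\mathbb E(\mathcal R_{\alpha_k})\le o(T)$, uniformly over instances with envelope $\phi$.*

*(b) If $I_\phi(\infty)<\infty$, then for every $\alpha\in(0,1]$, every $k$ and all sufficiently large $n$, every algorithm has worst-case expected $\alpha$-regret at least $\alpha T/2$ at every horizon $T$.*

*Proof.* Part (a) follows from Theorem 1 and (1). Part (b) is proved in Appendix D. ∎

**Corollary 1.** *Fix $0<\beta<1$. Consider an $n$-armed bandit in which an arm is pulled in every round, and the reward of round $t$ is paid within $d_t=\lceil t\exp((\log t)^\beta)\rceil$ rounds. As $T\to\infty$, the minimax regret has the following order.*

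| Delay exponent | Minimax regret |
|---|---|
| $\beta<1/3$ | $T\sqrt{n/(\log T)^{1-3\beta}}$ |
| $\beta=1/3$ | $T\sqrt{n/\log\log T}$ |
| $\beta>1/3$ | $T$ |

*The implied constants depend only on $\beta$.*

*Proof.* The envelope of Example 2 satisfies $\phi(t)\le t/2$ and $\log(2t/\phi(t))\sim(\log t)^\beta$. In the three cases, $I_\phi(T)$ therefore has order $(\log T)^{1-3\beta}$, $\log\log T$ and $1$. Apply Theorems 1 and 2. ∎

## IV. Beyond Independent Delay

When the delay may depend on the action, almost all of the reward must have arrived, at least along a subsequence of rounds.

**Theorem 4 (Conditionally Independent Delay).** *Consider conditionally independent delay with envelope $\phi$, and let $\rho^*=\limsup_t\phi(t)/t$.*

*(a) If $\rho^*=1$, then for all $n$ and $k$, an algorithm that knows $\phi$ achieves $\mathbb E(\mathcal R_1)=o(T)$ uniformly.*

*(b) If $\rho^*<\alpha\le1$, then for every $k$ and all sufficiently large $n$, the minimax $\alpha$-regret is $\Omega(T)$.*

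The proof is in Appendix E.

For example, take $\phi(t)=t/\log(et)$. Under conditionally independent delay, no positive ratio is attainable on large ground sets. Under independent delay, the ratio $1-1/e$ is attainable in polynomial time. The ratio $1$ is attainable too, by treating every nonempty feasible set as an arm.

## V. Conclusion

The divergence of one series decides whether stochastic submodular bandits can be learned from independently delayed anonymous feedback, and the agent does not need to know the delay. When $\phi(t)\le t/2$, the optimal average regret for multi-armed bandits decays no faster than $1/\sqrt{\log T}$, so these results describe a limit of learning rather than a practical method. For tight delays with a small mean, the bounds of [1] are much stronger than Theorem 1. We have not determined the best dependence on $n$ and $k$ for $k>1$.

## Appendix A. Other Related Works

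### A. Bandits with Delayed Rewards

The closest work is [1], whose model we use. Earlier results on stochastic bandits with anonymous feedback assume bounded delay [3] or a finite mean [2], [4]. The algorithm of [4] does not need to know that mean. Adversarial rewards with bounded anonymous delay are treated in [5], [6].

Much longer delays are known to be tolerable when feedback is attributed to its source. Regret then depends on quantiles of the delay [7], [8], and asymptotically optimal prediction is possible under unbounded delays [9]. Bistritz et al. [10] obtain vanishing *weighted* regret for delays such as $t\log t$. Their method needs $\sum_t1/d_t=\infty$, and they note that it is unclear how to run it without time stamps.

Manegueu et al. [11] show that an arm-dependent delay can disguise a larger mean. Theorem 4(b) applies that idea.

### B. Techniques

The greedy analysis is from [12], and its use with estimated values follows [13] and [1]. Knockout tournaments with growing budgets appear in [14]. Cancelling an unknown baseline by randomization is familiar from action centering [15] and switchback experiments [16]. The auxiliary sequence in Lemma 3 adapts the Poisson equation method for Markov chains. The squared-sine density in Appendix D is the classical minimizer of Fisher information on an interval [17]. Lemma 5 is a standard consequence of Hellinger subadditivity [18], and we include a proof for completeness.

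## Appendix B. Lemmas Used in the Proofs

Assume $f^*>0$, since otherwise there is no regret. Fix the whole delay sequence and the history before a call to $\mathrm{Duel}(A,B,b)$. For the analysis, let the loop run until round $T$, even if the duel has returned or has been interrupted. Sums over $t$ start at $t_0+1$.

We repeatedly use the fact that, for nonincreasing $g\ge0$,
$$\sum_{t>s}\frac{g(\log(t/s))}{t}\le\int_0^\infty g(x)\,dx.\tag{2}$$

The conditional mean of $F_t$, given the past and $\sigma_t$, is $\mu(1+\epsilon\sigma_t)$, where
$$\mu=\frac{f(A)+f(B)}4+\frac1{2n}\sum_{a\in\Omega}f(\{a\}),\qquad \epsilon=\frac{f(A)-f(B)}{400\mu}.$$
We have $|\epsilon|\le1/100$, and subadditivity gives $f^*/(2n)\le\mu\le f^*$. The proofs use neither the initial sign nor the tie-breaking rule, so we may assume $\epsilon\ge0$.

Define
$$V_t=t_0+\mu\sum_{s=t_0+1}^tw_s(t),\qquad \theta_t=\frac{\mu}{V_t}\sum_{s=t_0+1}^t\sigma_sw_s(t)\in[-1,1].$$
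Put $\tilde V_t=V_t(1+\epsilon\theta_t)$, $h_t=H_t(V_t)$ and $\tilde h_t=H_t(\tilde V_t)$. Thus $h_t$ is deterministic, and $\tilde h_t$ is the value of $\hat h_t$ with reward noise and earlier rewards removed. The identity $\tilde h_t-h_t=h_t\tilde h_t\log(1+\epsilon\theta_t)$ gives
$$0.997\le\tilde h_t/h_t\le1.003,\qquad |\tilde h_t-h_t-\epsilon\theta_th_t^2|\le0.01\,\epsilon h_t^2.\tag{3}$$

**Lemma 1.** *The variable $N=\sum_{t\le T}|\hat h_t-\tilde h_t|/t$ satisfies $\mathbb EN\le C$.*

*Proof.* Let $\hat V_t=t_0+Y_t\ge1$. Then $\hat V_t-\tilde V_t$ is the sum of a term in $[0,t_0]$ and
$$M_t=\sum_{s=t_0+1}^t\big(F_s-\mu(1+\epsilon\sigma_s)\big)w_s(t).$$
For fixed $t$ the summands are martingale differences, so $\mathbb EM_t^2\le1.01V_t$.

The derivative $H_t'(y)=H_t(y)^2/y$ is decreasing. Hence, if $\hat V_t\ge\tilde V_t$,
$$\hat h_t-\tilde h_t\le\tilde h_t^2\,(\hat V_t-\tilde V_t)/\tilde V_t .$$
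If $\hat V_t<\tilde V_t$, then $\tilde h_t-\hat h_t\le\tilde h_t^2\log(\tilde V_t/\hat V_t)$. This logarithm is at most $2(\tilde V_t-\hat V_t)/\tilde V_t$ unless $\hat V_t<\tilde V_t/2$. The latter event forces $M_t\le-0.49V_t$, so it has probability at most $C/V_t$, and on it the logarithm is at most $\log(2V_t)$. Therefore
$$\mathbb E|\hat h_t-\tilde h_t|\le Ch_t^2\,\frac{t_0+\sqrt{V_t}+\log(2V_t)}{V_t}\le Ch_t^2\sqrt{t_0/V_t}.$$

Let $x=\log(t/t_0)$. If $V_t\le\sqrt{t_0t}$, then $h_t\le(1+x/2)^{-1}$. Otherwise $\sqrt{t_0/V_t}\le e^{-x/4}$. Now apply (2) with $g(x)=(1+x/2)^{-2}+e^{-x/4}$. ∎

Let $Q_t=\sum_{s=t_0+1}^th_s^3/s$. By (3),
$$0.99\,Q_t-N\le J_t\le1.01\,Q_t+N.\tag{4}$$
Let $t_1$ be the first $t\le T$ with $Q_t\ge1.1b$, or $T$ if there is none. Both $t_1$ and $Q:=Q_{t_1}\le1.11b$ are deterministic.

Let $s(t)$ be the last round in $(t_0,t)$ after which the sign was flipped, or $t_0$ if there is none. Call $t$ *mixed* if $s(t)\ge V_t/100$. All rounds in $(s(t),t]$ have sign $\sigma_t$, so $V_t(1-\sigma_t\theta_t)\le2s(t)$. Hence
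$$\sigma_t\theta_t\ge0.98\quad\text{if $t$ is not mixed}.\tag{5}$$

**Lemma 2.** *Let $D$ be the sum of $h_t^3/t$ over the mixed rounds $t\le t_1$. Then $\mathbb E(D-0.026\,Q)_+\le C\sqrt b$.*

*Proof.* Write $s\prec t$ if $t_0\le s<t\le t_1$ and $s\ge V_t/100$. In that case
$$1/h_t\ge\log(3t/s)\ge1+\log(t/s).\tag{6}$$
By (2), the deterministic weights $\omega_s=\sum_{t:\,s\prec t}h_t^3/t$ are at most $1/2$. If $\xi_s$ indicates a flip after round $s$, then
$$D\le\frac12+\sum_{s>t_0}\xi_s\omega_s .$$

We claim that
$$\sum_{s>t_0}\frac{h_s\omega_s}{s}=\sum_{t_0<s\prec t}\frac{h_sh_t^3}{st}\le\frac52\,Q.$$
For fixed $t$, applying (6) to the smallest $s\prec t$ gives $\sum_{s\prec t}1/s\le1/h_t$. So the pairs with $h_s\le h_t$ contribute at most $Q$. For fixed $s$, (2) and (6) give
$$\sum_{t:\ s\prec t,\ h_t<h_s}\frac{h_t^3}{t}\le\int_0^\infty\min\{h_s,1/x\}^3dx=\frac32h_s^2 .$$
So the other pairs contribute at most $3Q/2$, which proves the claim.

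The conditional mean of $\xi_s$ is $\hat h_s/(100s)$. By the claim and (3), the compensator of $\sum_s\xi_s\omega_s$ is at most $0.026Q+N$. Since $\omega_s\le1$, the martingale part has second moment at most $0.026Q+\mathbb EN\le Cb$. ∎

Put $g_t=H_t\big(f^*W(t)/(2n)\big)$. This does not depend on the duel, and $g_t\le h_t$ because $V_t\ge\mu W(t)$.

**Lemma 3.** *Define the loss of the duel as $\max\{f(A),f(B)\}$ minus the value of the returned set, and as zero if it does not return. Define its excess as $(\sum_tg_t^3/t-2b)_+$, where the sum is over the rounds it actually uses. The expected loss is at most $Cf^*/\sqrt b$, and the expected excess is at most $C$.*

*Proof.* In every round that is used, $J_t\le b+1/125$. So (4) gives $Q_t\le2b+2N$, and the bound on the excess follows from Lemma 1. For the loss, we may assume $\epsilon>0$.

*Step 1: an auxiliary sequence.* Let $p_t=h_t/(50t)$. Define deterministic numbers $v_t\in[0,1/5]$ backwards by
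$$v_{t_1+1}=0,\qquad v_t=(1-p_t)v_{t+1}+p_th_t .$$
Convexity gives $v_t^2-v_{t+1}^2\le p_t(h_t^2-v_{t+1}^2)$. Summing, and then applying Cauchy–Schwarz, we get
$$\sum_{t\le t_1}\frac{h_tv_{t+1}^2}{t}\le Q,\qquad\sum_{t\le t_1}\frac{h_t^2v_{t+1}}{t}\le Q.\tag{7}$$

*Step 2: an identity for the score.* The variables
$$\zeta_t=v_{t+1}\Big(\sigma_{t+1}-\sigma_t\Big(1-\frac{\hat h_t}{50t}\Big)\Big)$$
are martingale differences with conditional variance at most $\hat h_tv_{t+1}^2/(25t)$. Substituting the recursion for $v_t$ gives
$$\sigma_{t+1}v_{t+1}-\sigma_tv_t=\zeta_t-\frac{\sigma_t}{50t}\Big(h_t^2+(\hat h_t-h_t)v_{t+1}\Big).$$
Let $\hat t$ be the smaller of $t_1$ and the first round with $J_t\ge b$. Sum the last identity up to $\hat t$ and use it to eliminate $\sum_t\sigma_th_t^2/t$. This yields
$$Z_{\hat t}=\sum_{t\le\hat t}\frac{\sigma_t(\hat h_t-h_t)(\hat h_t+h_t-v_{t+1})}{t}+50\Big(\sum_{t\le\hat t}\zeta_t+\sigma_{t_0+1}v_{t_0+1}-\sigma_{\hat t+1}v_{\hat t+1}\Big).$$
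Since $\hat t$ is a stopping time, (3), (7) and Lemma 1 show that the second term has expected absolute value at most $C\sqrt b$.

*Step 3: the drift.* Replacing $\hat h_t$ by $\tilde h_t$ changes the first sum by at most $N$, because $z\mapsto(z-h_t)(z+h_t-v_{t+1})$ is $1$-Lipschitz on $[0,1/5]$.

By (3) and (5), $\sigma_t(\tilde h_t-h_t)=\epsilon\gamma_th_t^2$, where $|\gamma_t|\le1.01$ always and $\gamma_t\ge0.97$ if $t$ is not mixed. So $\gamma_t(\tilde h_t+h_t)$ is at least $1.9h_t$ in unmixed rounds and at least $-2.1h_t$ in mixed rounds. By (7), the modified sum is at least
$$\epsilon\,(1.9\,Q_{\hat t}-4D-1.01\,Q).$$
Together with Lemma 2, this gives
$$Z_{\hat t}\ge\epsilon\,(1.9\,Q_{\hat t}-1.12\,Q)-N'$$
for a variable $N'\ge0$ with $\mathbb EN'\le C\sqrt b$.

*Step 4: conclusion.* Suppose the duel returns and $N\le b/20$. By (4), it returns no later than $t_1$, hence in round $\hat t$, and $Q_{\hat t}\ge0.94b$. Since $Q\le1.11b$, we obtain $Z_{\hat t}\ge\epsilon b/2-N'$.

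By Markov's inequality, the worse set is therefore returned with probability at most $C/b+C/(\epsilon\sqrt b)$. Multiplying by $f(A)-f(B)\le400f^*\epsilon$ finishes the proof. ∎

## Appendix C. Proof of Theorem 1

We first fix the delay sequence.

*Accuracy of a stage.* At each tournament level, the best surviving value drops by at most the loss of the duel that contains a best survivor. By Lemma 3, a tournament in stage $r$ has expected total drop at most
$$\sum_{j\ge0}Cf^*2^{-r}(2/3)^{j/2}\le Cf^*2^{-r}.$$
Monotonicity and submodularity give $\max_{a\notin S}f(S\cup\{a\})-f(S)\ge(f^*-f(S))/k$. So a tournament with total drop $\eta$ replaces $S$ by a set $S'$ with
$$f^*-f(S')\le(1-1/k)(f^*-f(S))+\eta .$$
Let $\Lambda_r=(\alpha_kf^*-f(S))_+$ for the output $S$ of stage $r$, with $\Lambda_r=0$ if the stage is not completed. Iterating $k$ times gives $\mathbb E\Lambda_r\le Ckf^*2^{-r}$.

*Number of completed stages.* Let $G=\sum_{t=1}^Tg_t^3/t$. Suppose $G\ge14nk$, and let $r$ be the largest integer with $14nk4^r\le G$.

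Level $j$ of a tournament has at most $n2^{-j}$ duels, and the whole tournament has fewer than $n$. So stages $0,\dots,r$ contain at most $nk(r+1)$ duels, with total budget at most $6nk4^r$.

If stage $r$ is not completed, these duels use every round $2\le t\le2^{-r}T$. The other rounds contribute at most $r+1\le nk4^r$ to $G$. The total excess of these duels is then at least $G-13nk4^r\ge nk4^r$. By Lemma 3 and Markov's inequality, this has probability at most $C(r+1)4^{-r}\le C2^{-r}$.

*Regret.* Each round contributes at most $f^*$. If stage $r$ is completed, exploration ends by round $2^{-r}T$, and the agent commits to the output of a stage $r'\ge r$. Hence
$$\mathbb E(\mathcal R_{\alpha_k})\le Cf^*T2^{-r}+T\sum_{r'\ge r}\mathbb E\Lambda_{r'}\le Ckf^*T\sqrt{nk/G}.$$
The final bound also holds trivially when $G<14nk$.

Since $\log(2nt/W(t))\ge1$, we have
$$1/g_t\le\big(1+\log(300/f^*)\big)\log(2nt/W(t)).$$
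The function $x(1+\log(300/x))^{3/2}$ is bounded on $(0,1]$. So, for every fixed delay sequence,
$$\mathbb E(\mathcal R_{\alpha_k})\le Ck^{3/2}T\sqrt{n/I_{W/n}(T)}.\tag{8}$$

*Random delay.* Pairwise independence gives $\operatorname{Var}W(t)\le\mathbb EW(t)$. By Chebyshev's inequality,
$$\mathbb P\big(W(t)<\phi(t)/2\big)\le\min\{1,4/\phi(t)\}.$$
Let $a_t$ be the $t$-th term of $I:=I_{\phi/n}(T)$. If $\phi(t)\le\sqrt t$, then $a_t\le1/(t\log^3(4\sqrt t))$. Otherwise $4a_t/\phi(t)\le4t^{-3/2}$. Therefore
$$\mathbb E\sum_{t\le T}a_t\,\mathbf 1\{W(t)<\phi(t)/2\}\le C .$$
When $W(t)\ge\phi(t)/2$, the $t$-th term of $I_{W/n}(T)$ is at least $a_t/8$. So $I_{W/n}(T)\ge I/16$, except on an event of probability at most $\min\{1,C/I\}\le C/\sqrt I$. We bound the regret by $T$ on that event and by (8) otherwise. ∎

## Appendix D. Lower Bounds for Independent Delay

Assume for now that $\phi(t)\le t/2$ for all $t$. Starting from $m_0=z_0=0$, define
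$$T_j=\min\{t:\phi(t)>m_{j-1}\},\qquad\ell_j=\log\frac{T_j}{\phi(T_j)},\qquad\lambda_j=e^{\ell_j/5},\qquad m_j=\lambda_j\phi(T_j),$$
$$u_j=z_{j-1}+(m_j-m_{j-1}),\qquad z_j=z_{j-1}+\lambda_j(m_j-m_{j-1}).$$
We keep only the indices for which $T_j$ exists and is at most $T$. The *checkpoints* $T_j$ increase strictly, $\ell_j\ge\log2$, and $m_j>\lambda_jm_{j-1}$.

**Lemma 4.** *We have $m_j\le u_j<z_j\le T_j$ and $u_j\le192\,\lambda_j^{-1/2}(z_j-u_j)$. Moreover,*
$$\sum_j\ell_j^{-2}\le C\,(1+I_\phi(T)).$$

*Proof.* Since $z_{j-1}\ge m_{j-1}$, we have $m_j\le u_j<z_j$. Using $\lambda_i=(T_i/m_i)^{1/4}$,
$$z_j\le T_j^{1/4}\int_0^{m_j}m^{-1/4}dm=\tfrac43T_j^{1/4}m_j^{3/4}=\tfrac43\lambda_j^{-3}T_j\le T_j .$$
The same estimate for $z_{j-1}$, with $m_{j-1}<m_j/\lambda_j$, gives
$$u_j\le(\tfrac43\lambda_j^{1/4}+1)m_j\le3\lambda_j^{1/2}m_j .$$
Also $z_j-u_j\ge(1-1/\lambda_j)^2\lambda_jm_j\ge\lambda_jm_j/64$. This proves the first sentence.

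For the sum, let $B_j$ be the set of integers in $[T_j,T_je^{\ell_j}]$. Then $\sum_{t\in B_j}1/t\ge\ell_j$, and every $t\in B_j$ satisfies $\log(2t/\phi(t))\le3\ell_j$.

Put $y_j=\log\phi(T_j)$, so that $y_{j+1}>y_j+\ell_j/5$. Fix $t$ and $L>0$, and consider the indices with $t\in B_j$ and $L\le\ell_j<2L$. Their values $y_j$ lie in $[\log t-4L,\log t-L]$ and are $L/5$-separated, so there are at most 16 of them. Summing over dyadic $L$ gives
$$\sum_{j:\,t\in B_j}\ell_j^{-3}\le\frac{C}{\log^3(2t/\phi(t))},\qquad\sum_{j:\,T\in B_j}\ell_j^{-2}\le C .$$
If $T\notin B_j$, then $B_j\subseteq[1,T]$. These indices contribute at most $\sum_{t\le T}\frac1t\sum_{j:\,t\in B_j}\ell_j^{-3}\le CI_\phi(T)$. ∎

Let $\operatorname{He}(\cdot,\cdot)$ denote the $L^2$ distance between the square roots of two densities.

**Lemma 5.** *Let $P$ and $P'$ be laws of a finite sequence. Let $e_j$ be the distance $\operatorname{He}$ between their conditional laws of the $j$-th entry, given the earlier entries. Put $\eta=\mathbb E_P\sum_je_j^2$. Then $\operatorname{TV}(P,P')\le9\sqrt\eta$.*

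*Proof.* Let $1+x_j$ be the square root of the conditional likelihood ratio of $P'$ to $P$. Under $P$, the variable $x_j$ has conditional mean $-e_j^2/2$ and conditional second moment at most $e_j^2$. So $\mathbb E|\sum x_j|\le\sqrt\eta+\eta/2$.

With probability at least $1-4\eta$, every $x_j$ is at least $-1/2$. On that event, $\log(1+x)\ge x-x^2$ gives
$$1-\prod_j(1+x_j)^2\le2\Big|\sum_j x_j\Big|+2\sum_j x_j^2 .$$
Thus $\operatorname{TV}(P,P')=\mathbb E_P\big(1-\prod_j(1+x_j)^2\big)_+\le2\sqrt\eta+7\eta$. The claim follows because $\operatorname{TV}\le1$. ∎

**The delays.** Let $L_j=\ell_j/10$. Take independent variables $U_j\in[\lambda_j^{-1/2},1]$ such that $\log U_j$ has density $\chi_j^2$, where
$$\chi_j(x)=\sqrt{2/L_j}\,\big|\sin(\pi x/L_j)\big|\,\mathbf 1\{-L_j\le x\le0\}.$$
Identify round $s$ with the interval $(s-1,s]$, over which its reward is spread evenly. Up to round $T$, payments are made only at checkpoints, according to one of two schedules.

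* *Partial schedule.* In round $T_j$, pay the fraction $U_j$ of the reward of $(z_{j-1},z_j]$.
* *Deadline schedule.* By round $T_j$, pay all the reward of $(0,u_j]$ and the fraction $U_j$ of the reward of $(u_j,z_j]$.

Whatever remains is paid in round $T+1$, and later rounds have no delay.

Both schedules are valid because $z_j\le T_j$ and $z_j\le u_{j+1}$. Both give $W(T_j)\ge m_j$, while $\phi\le m_j$ until the next checkpoint. So every realization of $(U_j)$ is a deterministic delay sequence with envelope $\phi$. The second schedule meets the deadlines because $u_j\ge m_j$. We use it only when the agent must play nonempty sets.

**The rewards.** For $\epsilon>0$ and $\rho=1/(1+\epsilon)$, take the deterministic rewards
$$f_0(S)=\rho\,\mathbf 1\{S\ne\emptyset\},\qquad f_a(S)=f_0(S)+\rho\epsilon\,\mathbf 1\{a\in S\}\quad(a\in\Omega).$$
These functions are monotone and submodular, and $f_a$ has optimum 1.

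Let $\bar\pi$ be the expected fraction of rounds with $a\in S_t$ under $f_a$, averaged over $(U_j)$ and over a uniformly random $a$. For some $a$ and some realization of $(U_j)$,
$$\mathbb E(\mathcal R_\alpha)\ge T\big(\alpha-\rho-(1-\rho)\bar\pi\big).\tag{9}$$

**Lemma 6.** *There is an absolute constant $C_0$ such that, under either schedule,*
$$\bar\pi\le\frac kn+C_0\,\epsilon\sqrt{\frac{k(1+I_\phi(T))}{n}}.$$

*Proof.* Fix the agent's random seed. Its actions through round $T_j$ are then determined by the observations at earlier checkpoints, which are independent of $U_j$. Condition on those observations.

Under the partial schedule, let $q_a$ be the fraction of the nonempty plays in $(z_{j-1},z_j]$ that contain $a$, measured by length, and let $p_a=0$. If there are no nonempty plays, the observation is zero under every hypothesis and contributes no distance. Under the deadline schedule, let $p_a$ and $q_a$ be the fractions of $(0,u_j]$ and of $(u_j,z_j]$ in which $a$ is played. In both cases $p_a,q_a\in[0,1]$, and each family sums to at most $k$.

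After a common affine change of variable, the $j$-th observation equals $U_j$ under $f_0$ and $(1+\epsilon q_a)U_j+\delta_a$ under $f_a$. By Lemma 4,
$$\delta_a=\frac{\epsilon p_au_j}{z_j-u_j}\le192\,\epsilon p_ae^{-L_j}.$$

Translating an absolutely continuous function $\psi$ by $\delta$ moves it by at most $|\delta|\,\|\psi'\|_2$ in $L^2$. On the logarithmic scale this gives
$$\operatorname{He}\big(U_j,(1+\epsilon q_a)U_j\big)\le\epsilon q_a\|\chi_j'\|_2=\pi\epsilon q_a/L_j .$$
The square root of the density of $U_j$ is $\psi(y)=\chi_j(\log y)/\sqrt y$, and
$$\|\psi'\|_2^2=\int\big(\chi_j'-\tfrac12\chi_j\big)^2e^{-2x}dx\le\frac{2\pi^2e^{2L_j}}{L_j^3}\int_0^{L_j}\Big(1+\frac w2\Big)^2e^{-2w}dw\le\frac{2\pi^2e^{2L_j}}{L_j^2}.$$
Hence $\operatorname{He}(U_j,U_j+\delta_a)\le C\epsilon p_a/\ell_j$.

By the triangle inequality, the two conditional laws are at distance at most $C\epsilon(p_a+q_a)/\ell_j$. The squares of these distances sum over $a$ to at most $Ck\epsilon^2/\ell_j^2$.

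Let $P_0$ and $P_a$ be the laws of the observations, and let $\eta_a$ be the quantity in Lemma 5 for this pair. Lemma 4 gives $\sum_a\eta_a\le Ck\epsilon^2(1+I_\phi(T))$. Under $P_0$, the fractions of rounds containing the various $a$ sum to at most $k$. Therefore
$$\bar\pi\le\frac kn+\frac1n\sum_a\operatorname{TV}(P_0,P_a)\le\frac kn+9\Big(\frac1n\sum_a\eta_a\Big)^{1/2},\tag{10}$$
which proves the lemma. ∎

**Proof of Theorem 2.** Take $k=\alpha=1$ and
$$\epsilon=\min\Big\{1,\frac1{4C_0}\sqrt{\frac{n}{1+I_\phi(T)}}\Big\}.$$
Lemma 6 gives $\bar\pi\le3/4$. By (9),
$$\mathbb E(\mathcal R_1)\ge\frac{T(1-\rho)}4\ge\frac{T\epsilon}8\ge cT\min\Big\{1,\sqrt{n/I_\phi(T)}\Big\}.\qquad∎$$

**Proof of Theorem 3(b).** Now let $\phi$ be any envelope with $I_\phi(\infty)<\infty$. If $\phi(t)>t/2$, then rounds $t,\dots,2t$ contribute at least an absolute constant to the series. So there is a $t_0$ with $\phi(t)\le t/2$ for all $t>t_0$.

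The envelope $\phi'(t)=(\phi(t+t_0)-t_0)_+$ satisfies
$$\frac{\phi'(t)}{t}\le\frac{\phi(t+t_0)}{t+t_0}\le\frac12,\qquad I_{\phi'}(\infty)\le(1+t_0)I_\phi(\infty).$$
Pay the first $t_0$ rewards at once, and apply the partial schedule for $\phi'$ to the later rounds. The resulting delay has envelope $\phi$.

The first $t_0$ observations add at most $2kt_0$ to $\sum_a\eta_a$. Take $\rho=\alpha/4$. Then $\sum_a\eta_a$ is bounded independently of $n$ and $T$, so (10) gives $\bar\pi\le\alpha/4$ for all large $n$. By (9), the regret is at least $\alpha T/2$. ∎

## Appendix E. Conditionally Independent Delay

**Proof of Theorem 4(a).** Choose times $T_1<T_2<\cdots$ with $\phi(T_j)/T_j\to1$ and $T_{j-1}/T_j\to0$. Let $M$ be the number of feasible sets. For large $T$, assign the feasible sets in a fixed order to the last $M$ intervals $(T_{j-1},T_j]$ that end by round $\sqrt T$.

Play each set $S$ throughout its interval, and estimate its value by $\hat f(S)=Y_{T_j}/T_j$. Accounting separately for earlier rounds, reward noise and unpaid reward gives
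$$\mathbb E|\hat f(S)-f(S)|\le\frac{T_{j-1}}{T_j}+\frac1{\sqrt{T_j}}+\Big(1-\frac{\phi(T_j)}{T_j}\Big).$$
This tends to zero as $T\to\infty$. Committing to the set with the largest estimate gives expected regret at most $\sqrt T+2T\sum_S\mathbb E|\hat f(S)-f(S)|=o(T)$. ∎

**Proof of Theorem 4(b).** Choose $\rho\in(\rho^*,\alpha)$ and $t_0$ such that $\phi(t)\le\rho t$ for $t>t_0$. Use the rewards $f_a$ of Appendix D. In rounds $t_0<t\le T$, a set containing $a$ pays the fraction $\rho$ of its reward at once and the rest in round $T+1$. All other rewards are paid at once. This delay has envelope $\phi$.

Unless the agent plays $a$ during the first $t_0$ rounds, its observations are exactly those of $f_0$ without delay. Under $f_0$ it touches at most $kt_0$ elements in those rounds. Hence $\bar\pi\le k(1+t_0)/n$, and by (9), for some $a$,
$$\mathbb E(\mathcal R_\alpha)\ge T\Big(\alpha-\rho-\frac{k(1+t_0)}{n}\Big).$$
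This is linear in $T$ for all sufficiently large $n$. ∎
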